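# The speed function of a nonnegative jump-diffusion with given first and second infinitesimal moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gamma and beta kernel methods estimate the infinitesimal moments $M^1$ and $M^2$ of a jump-diffusion on $[0,\infty)$ or $[0,1]$. We ask what these two functions imply when nothing else is known about the jumps. The answer involves the classical speed function with $\sigma^2(x)/2$ replaced by $M^2(x)+xM^1(x)$. For moments on the half-line that satisfy standard regularity conditions and do not oscillate at infinity, it gives a necessary and sufficient condition for every Feller model with these moments to have a stationary law. Under shape conditions covering linear drift and $M^2(x)=\nu x^\beta$, $1\le\beta\le2$, we obtain sharp bounds for bond prices and, under mean reversion, an explicit extremal stationary law. For Cox–Ingersoll–Ross moments this is a generalized arcsine law. For Wright–Fisher moments there are two extremal laws, both rescaled beta laws.

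## 1. Introduction

Kernel regression of increments and squared increments on the current state is a standard way to fit a continuous-time model. For a diffusion, the two fitted curves specify the model, and stationary laws and bond prices can be computed from them (Stanton, 1997). With jumps, the same regressions estimate the first two infinitesimal moments (Bandi & Nguyen, 2003; Johannes, 2004), which many different models share. Asymmetric kernels adapt these regressions to nonnegative or bounded data. They were used for diffusions by Gospodinov and Hirukawa (2012) and for jump-diffusions by Hanif (2016).

For the diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$, stationarity is read from the speed function

$$m(x)=\frac{2}{\sigma^2(x)}\exp\left\{\int^x\frac{2\mu(y)}{\sigma^2(y)}dy\right\}.\tag{1.1}$$

Hanif (2016) also assumes $\int m<\infty$ in his stationary results for jump-diffusions, although (1.1) takes no account of jumps. This raises a question. Is there a speed function, computed from the two estimated moments alone, that is valid whatever the jumps are?

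Criteria of this kind have mostly been studied for Markov chains. The tests of Foster (1953) and Lamperti (1963) use only two moments, and are sufficient conditions. Denisov, Korshunov, and Wachtel (2016, Theorem 2.1) obtain the test suggested by (1.1), under further conditions on third moments and tails of the jumps. The same authors (2012) use jumps to the origin to show that a transience test needs a condition on large jumps. Der, Epstein, and Plotkin (2011) study processes sharing two moments with the Wright–Fisher diffusion, and Der and Plotkin (2014) compare stationary laws within the subclass of $\Lambda$-processes.

Our answer is to replace $\sigma^2/2$ in (1.1) by $M^2(x)+xM^1(x)$. For non-oscillating moments, this gives a third test which, together with those of Foster and Lamperti, is necessary as well as sufficient (Theorem 1). For example, let $M^2(x)=x^{1/2}$ and $M^1(x)=-\alpha x^{-1/2}$ for large $x$. The diffusion test asks for $\alpha>1/4$ and Lamperti's test for $\alpha>1/2$. The exact condition is $\alpha>1/3$. Under shape conditions, the new speed function is also the stationary density of an extremal model (Theorems 2 and 3). To our knowledge these results are new. They concern the moments themselves, and we do not study sampling error.

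Several ingredients are classical. For a single nonnegative variable with given mean and variance, the extremal law has two atoms, one at zero, and is found by a quadratic majorant (Karlin & Studden, 1966; Denuit, De Vylder, & Lefèvre, 1999). Sharp bounds from conditional means and variances go back to Dubins and Savage (1965). Our extremal process is a relative of the Azéma martingale (Émery, 1989).

Section 2 defines the class of models and the extremal process. Section 3 states the assumptions and results, and Section 4 proves them.

## 2. Jump-diffusion model and reset process

Consider the model

$$dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+\int c(X_{t-},y)\tilde{\mathcal N}(dt,dy),$$

where $\tilde{\mathcal N}$ is a jump measure compensated by $\lambda(X_{t-})\Pi(dy)dt$. Its infinitesimal moments are

$$M^1(x)=\mu(x),\qquad M^2(x)=\sigma^2(x)+\lambda(x)\int c^2(x,y)\Pi(dy).$$

The superscripts on $M$ are indices. The state space is $[0,\infty)$, except in Theorem 3.

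Given $M^1$ and $M^2$, let $\mathcal M$ be the class of all càdlàg processes in the state space such that

$$X_t=X_0+\int_0^tM^1(X_s)ds+N_t,\qquad \langle N\rangle_t=\int_0^tM^2(X_s)ds,$$

with $N$ a locally square-integrable martingale. Infinite jump activity and non-Markov dynamics are allowed. A *stationary law* of $\mathcal M$ is a probability $\pi$ such that some member has $X_t\sim\pi$ for all $t$. A *Feller model* is a time-homogeneous Markov process that belongs to $\mathcal M$ from every starting point and whose semigroup preserves bounded continuous functions.

Put $w(x)=M^2(x)+xM^1(x)$. On any interval where $w>0$, define

$$S(x)=\exp\left\{-\int^x\frac{M^1(y)}{w(y)}dy\right\},\qquad m_*(x)=\frac1{w(x)S(x)}.\tag{2.1}$$

The *reset process* $X^*$ spends all of its variance on jumps to zero, which occur at rate $r(x)=M^2(x)/x^2$, with $r(0)=0$. It solves

$$X_t^*=x+\int_0^tM^1(X_s^*)ds-\int_0^t\!\!\int_0^\infty X_{s-}^*1\{u\le r(X_{s-}^*)\}\tilde{\mathcal P}(ds,du),\tag{2.2}$$

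where $\tilde{\mathcal P}$ is a compensated Poisson measure of intensity $ds\,du$. With square brackets denoting divided differences, its generator is

$$L_*g(x)=M^1(x)g'(x)+M^2(x)\,g[0,x,x].$$

The function $w$ enters through the identity

$$L_*(xh)=wh'+M^1h.\tag{2.3}$$

## 3. Assumptions and main results

**A1.** $M^1$ and $M^2$ are locally Lipschitz on $[0,\infty)$, $M^1(0)>0$, $M^2>0$ on $(0,\infty)$, and $|M^1(x)|^2+M^2(x)\le C(1+x^2)$.

**A2.** A continuous weight $\varphi\ge1$ is given, and the germs of $M^1$, $M^2$ and $\varphi$ at infinity lie in a common Hardy field.

**Remark 1** A Hardy field is a field of germs closed under differentiation. A2 excludes oscillation at infinity. It holds if, for large $x$, the three functions are built from $x$ and real constants by arithmetic operations, $\exp$ and $\log$. Every element of a Hardy field has eventually constant sign and a limit in $[-\infty,\infty]$. The field can be enlarged by an antiderivative or the exponential of any element (Rosenlicht, 1983).

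**A3.** $M^1,M^2\in C^3(0,\infty)$. The functions $M^1$ and $x^2/M^2(x)$ are concave and have convex derivatives. Moreover, $M^2(0)=0$ and $(M^2)'$ is concave.

**Remark 2** A1 and A3 hold for $M^1=\kappa(\theta-x)$ and $M^2=\nu x^\beta$ with $\kappa,\theta,\nu>0$ and $1\le\beta\le2$. In general, they imply that $M^1$ has a Lipschitz constant $K>0$ and that $r$ is nonincreasing on $(0,\infty)$. Since $M^2\ge0$ and $(M^2)''$ is nonincreasing, $M^2$ is convex. Hence $M^2$ is nondecreasing, $M^2(x)/x$ is nondecreasing and concave, and $|M^2(x)-M^2(y)|\le C(1+x+y)|x-y|$.

Under A1 and A3, for $0<\delta<1/(2K)$, put $z=z(x)=x+\delta M^2(x)/x$ and

$$J_\delta g(x)=\Big(1-\frac xz\Big)g(0)+\frac xz\,g(z),\qquad Q_\delta g(x)=J_\delta g\big(x+\delta M^1(x)\big),$$

with $J_\delta g(0)=g(0)$. The two-point law defining $J_\delta$ has mean $x$ and variance $\delta M^2(x)$, and

$$J_\delta g(x)=g(x)+\delta M^2(x)\,g[0,x,z].\tag{3.1}$$

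Let $\mathcal C$ be the set of continuous $g:[0,\infty)\to[0,1]$ with a concave derivative on $(0,\infty)$. It contains $1$, $e^{-ux}$ and $(1-x/u)_+^2$ for $u>0$.

**Lemma 1** *Let $M^1,M^2$ be continuous, let $h$ be concave and $C^2$ on the state space, and put $V(x)=xh(x)$. For every $X\in\mathcal M$ there is a local martingale $N^h$, null at zero, such that*

$$V(X_t)\le V(X_0)+\int_0^t(wh'+M^1h)(X_s)ds+N_t^h.$$

**Lemma 2** *Under A1 and A3, Equation (2.2) has a unique nonnegative solution, and it belongs to $\mathcal M$. The Markov chain with kernel $Q_\delta$ and time step $\delta$, started at $x$, converges to it weakly in the Skorokhod space as $\delta\to0$.*

*If also $(M^1)'(0+)<0$, then $X_t^*$ converges in law, from every starting point, to a stationary law $\pi_*$. This law has density proportional to $m_*$ on $(0,x^*)$, where $x^*=\inf\{x>0:w(x)\le0\}\le\infty$.*

**Lemma 3** *Under A1 and A3, $\mathcal C$ is closed under products and under $Q_\delta$.*

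The first main result concerns stationarity. The choice $\varphi=1$ gives existence of a stationary law, and other weights give its moments.

**Theorem 1** *Assume A1 and A2. Every Feller model has a stationary law $\pi$ with $\int\varphi\,d\pi<\infty$ if and only if at least one of the following holds as $x\to\infty$:*

*(a) $\lim M^1(x)/\varphi(x)<0$;*

*(b) $\lim\{2xM^1(x)+M^2(x)\}/\varphi(x)<0$;*

*(c) $M^1<0<w$ eventually, $S(x)\to\infty$, and $S(x)\int_x^\infty\varphi(y)m_*(y)dy=o(x)$.*

*In that case there are constants $R,C$ such that every $X\in\mathcal M$ with $X_0=x$ satisfies*

$$E\int_0^T\varphi(X_t)dt\le C(1+x^2)+C\,E\int_0^T1\{X_t\le R\}dt,\qquad T>0,\tag{3.2}$$

*and every stationary law of $\mathcal M$ satisfies $\int\varphi\,d\pi\le C$.*

Conditions (a) and (b) are the tests of Foster and Lamperti. What is new is (c), and the fact that the list is complete.

**Theorem 2** *Assume A1 and A3. For $g\in\mathcal C$, $\eta\ge0$ and $T>0$, put*

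$$\Psi(X)=g(X_T)\exp\Big\{-\eta\int_0^TX_tdt\Big\}.$$

*Let $X^\circ$ solve $dX^\circ_t=M^1(X^\circ_t)dt$. If $X\in\mathcal M$, $X^\circ$ and $X^*$ all start at $x$, then*

$$\Psi(X^\circ)\le E\Psi(X)\le E\Psi(X^*).\tag{3.3}$$

*The left side is the infimum over $\mathcal M$ and the right side is the maximum. If also $(M^1)'(0+)<0$, every stationary law $\pi$ of $\mathcal M$ satisfies*

$$\int g\,d\pi\le\frac{\int_0^{x^*}g(x)m_*(x)dx}{\int_0^{x^*}m_*(x)dx},\qquad g\in\mathcal C,\tag{3.4}$$

*with equality for the reset process.*

When $X$ is a short rate and the moments refer to the pricing measure, (3.3) with $g=1$ and $\eta=1$ gives the sharp bounds on bond prices at every maturity.

**Theorem 3** *On $[0,1]$, let $M^1=\kappa(\theta-x)$ and $M^2=\nu x(1-x)$, with $\kappa,\nu>0$ and $0<\theta<1$. Put*

$$Z_\theta\sim\frac{\kappa\theta+\nu}{\kappa+\nu}\,\mathrm{Beta}\Big(\frac{\kappa\theta}{\kappa\theta+\nu},\ \frac{\kappa}{\kappa+\nu}-\frac{\kappa\theta}{\kappa\theta+\nu}\Big).$$

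*The laws of $Z_\theta$ and $1-Z_{1-\theta}$ are stationary laws of $\mathcal M$. For every stationary law $\pi$ of $\mathcal M$ and every $g\in C^1[0,1]$ with concave derivative,*

$$Eg(1-Z_{1-\theta})\le\int g\,d\pi\le Eg(Z_\theta).$$

The following corollaries specialize Theorems 1 and 2.

**Corollary 1** *Assume A1, with $M^2=x^\beta$ and $M^1=-\alpha x^{\beta-1}$ for large $x$, where $\alpha>0$ and $\beta\le2$. Let $q\ge0$ and $p=2+q-\beta$. Every Feller model has a stationary law with finite $q$th moment if and only if $p\le2$ and $p(1-\alpha)<1$.*

**Corollary 2** *Let $M^1=\kappa(\theta-x)$ and $M^2=\nu x$, with $\kappa,\theta,\nu>0$. Then $x^*=\theta+\nu/\kappa$, and $\pi_*$ is the generalized arcsine law of $Z\sim x^*\mathrm{Beta}(\theta/x^*,1-\theta/x^*)$. Every stationary law $\pi$ of $\mathcal M$ has mean $\theta$ and variance $\nu\theta/(2\kappa)$, and satisfies*

$$\int(x-u)_+^2\,\pi(dx)\ge E(Z-u)_+^2,\qquad u\ge0.\tag{3.5}$$

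*If $v$ is the common coefficient of variation, the least possible skewness is $4v/3-2/(3v)$.*

For comparison, the gamma law of the diffusion has skewness $2v$. A general nonnegative variable with the same mean and variance can have skewness as low as $v-1/v$. Thus the infinitesimal moments restrict the stationary law strictly more than its mean and variance do.

**Remark 3** In Corollary 1, the function (1.1) with $\sigma^2=M^2$ would give the condition $p<1+2\alpha$. Its failure does not require a vanishing Brownian part. Take $q=0$, $0<\beta<1$ and $(1-\beta)/2<\alpha<(1-\beta)/(2-\beta)$. Consider a model without upward jumps which, for large $x$, has $\sigma^2=\varepsilon x^\beta$ and jumps to zero at rate $(1-\varepsilon)x^{\beta-2}$. There the stationary forward equation is an Euler equation, with basic solutions $x^{1-\beta-s}$, where

$$\varepsilon s(s-1)/2+(1-\varepsilon)(s-1)=\alpha s.$$

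One root is negative, and the other tends to $1/(1-\alpha)<2-\beta$ as $\varepsilon\to0$. For small $\varepsilon$ no nonzero solution is integrable, so no stationary law charges that region.

## 4. Proofs

Constants $C$ may change from line to line. Under A1, the inequalities of Doob and Gronwall give, for $X\in\mathcal M$ and $s\le1$,

$$E\Big[\sup_{t\le T}X_t^2\,\Big|\,\mathcal F_0\Big]\le C_T(1+X_0^2),\qquad E[(X_{t+s}-X_t)^2\mid\mathcal F_t]\le Cs(1+X_t^2).\tag{4.1}$$

**Proof of Lemma 1.** For $y\ge0$, concavity gives

$$V(y)\le y\{h(x)+h'(x)(y-x)\}=V(x)+V'(x)(y-x)+h'(x)(y-x)^2.$$

Also $V''/2\le h'$. By Itô's formula,

$$V(X_t)-V(X_0)\le\int_0^tV'(X_{s-})dX_s+\int_0^th'(X_{s-})d[N]_s.$$

Now $[N]-\langle N\rangle$ is a local martingale, and $M^1V'+M^2h'=wh'+M^1h$. ∎

**Proof of Lemma 2.** *Uniqueness.* We use monotonicity of the jumps, as in Fu and Li (2010). Any nonnegative solution belongs to $\mathcal M$, and has finite variation because $xr(x)$ is locally bounded. The post-jump position $x1\{u>r(x)\}$ is nondecreasing in $x$. Hence the difference $D$ of two solutions with the same noise neither jumps across zero nor jumps away from zero. It follows that $|D_t|=|D_0|+\int_0^t\operatorname{sgn}(D_{s-})dD_s$, with $\operatorname{sgn}0=0$. Since $(M^1)'\le\rho:=(M^1)'(0+)$, taking expectations gives

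$$E|D_t|\le e^{\rho t}|D_0|.\tag{4.2}$$

In particular, pathwise uniqueness holds.

*Existence and convergence.* From $x$, the increment of the chain has mean $\delta M^1(x)$ and variance at most $C\delta(1+x^2)$. Its supremum on $[0,T]$ is therefore bounded in $L^2$, and Aldous's criterion gives tightness. For $g\in C_c^\infty[0,\infty)$, (3.1) shows that $(Q_\delta g-g)/\delta\to L_*g$ boundedly and locally uniformly. Since $L_*g$ is continuous, every limit point solves the martingale problem for $L_*$.

For jump equations with locally bounded characteristics, solutions of the martingale problem are weak solutions of the equation (Kurtz, 2011). Weak existence and pathwise uniqueness imply strong existence and uniqueness in law (Barczy, Li, & Pap, 2015). This proves the first part of the lemma.

*Stationary law.* If $\rho<0$, (4.2) makes the semigroup a contraction in the Wasserstein distance $W_1$. Hence it has an invariant law $\pi_*$ with finite mean, which is the limit from every starting point, and $\int M^1d\pi_*=0$.

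Put $F(x)=\int_{[0,x]}M^1d\pi_*$. Since $M^1$ is decreasing, $F\ge0$. By (2.3), $\int(wh'+M^1h)d\pi_*=0$ for all $h\in C_c^\infty[0,\infty)$. Integration by parts gives

$$w(x)\pi_*(dx)=F(x)dx.$$

On $(0,x^*)$ we get $F'=M^1F/w$. Thus $F=C/S$, and $\pi_*$ has density $Cm_*$ there. Since $M^1(0)>0$ and $w=O(x)$ at zero, $S(0+)=\infty$. So $F(0)=0$ and there is no atom at zero.

Suppose $x^*<\infty$. The function $w(x)/x$ is concave and positive near zero, so $w<0$ beyond $x^*$. Together with $F\ge0$, this forces $F=0$ on $[x^*,\infty)$ and $\pi_*(x^*,\infty)=0$. Finally, $M^1(x^*)<0$ and $w$ is locally Lipschitz, so $S(x^*-)=\infty$ and $F(x^*-)=0$. Hence there is no atom at $x^*$. ∎

**Proof of Lemma 3.** A bounded function with concave derivative on $(0,\infty)$ is convex and nonincreasing. So for $g\in\mathcal C$, both $g$ and $-g'$ are nonnegative, nonincreasing and convex. Products of such functions have the same three properties. The product rule then shows that $\mathcal C$ is closed under products.

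Similarly, the chain rule shows that $g\circ B$ has a concave derivative whenever $B$ is positive, nondecreasing and concave with convex derivative. This applies to $B(x)=x+\delta M^1(x)$, so it remains to treat $J_\delta$. It also shows that

$$1-\frac x{z(x)}=\frac{\delta}{\delta+x^2/M^2(x)}$$

has a concave derivative.

Since $g(x)\le J_\delta g(x)\le g(0)$, the function $J_\delta g$ is continuous at zero. Every $g\in\mathcal C$ is a nonnegative constant plus a positive mixture of the functions $(a-x)_+^2$, $a>0$ (Williamson, 1956). For $g=(a-x)_+^2$,

$$J_\delta g=a^2\Big(1-\frac xz\Big)+\frac xz(a-z)_+^2,$$

which is $C^1$ on $(0,\infty)$. The function $z$ is increasing. Where $z<a$, (3.1) gives $J_\delta g=(a-x)^2+\delta M^2$. Where $z>a$, we have $J_\delta g=a^2(1-x/z)$. On each piece the second derivative is nonincreasing, and at the junction it jumps by $-2(x/z)(z')^2<0$. So $(J_\delta g)'$ is concave, and this property passes to mixtures. ∎

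### 4.1. Proof of Theorem 1

Write $\gamma=-M^1$. When $w$ is eventually positive, put $H(x)=S(x)\int_x^\infty\varphi m_*$. If $H$ is finite, it lies in a Hardy field with the other functions, and

$$wH'-\gamma H=-\varphi.\tag{4.3}$$

*Sufficiency.* We find a concave $C^2$ function $h$, eventually positive, with $wh'+M^1h\le-\varphi$ beyond some $R$. Under (a) take a large constant. Under (b) take a large multiple of $x$.

Suppose (c) holds and (a) fails, so that $\varphi/\gamma\to\infty$. Since $S\to\infty$, the function $y\mapsto S(x)\gamma(y)m_*(y)$ is a probability density on $(x,\infty)$. The mean of $\varphi/\gamma$ under this density is $H(x)$, so $H\to\infty$. As $H=o(x)$, Remark 1 gives successively $H'>0$, $H'\to0$ and $H''<0$ for large $x$. Take $h=H$ on $[R,\infty)$ with $R$ large, and extend it to $[0,R]$ by its second-order Taylor polynomial at $R$.

In all three cases $xh(x)$ is bounded below and is at most $C(1+x^2)$, and $wh'+M^1h\le-\varphi+C1_{[0,R]}$. Lemma 1 and localization give (3.2), also conditionally on $X_0$. For a stationary law $\pi$ it follows that

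$$\int(\varphi\wedge n)d\pi\le E\big[n\wedge\{C+C(1+X_0^2)/T\}\big].$$

Letting $T\to\infty$ and then $n\to\infty$ gives $\int\varphi\,d\pi\le C$.

For a Feller model with semigroup $P_t$, put $\mu_T=T^{-1}\int_0^TP_t(x,\cdot)dt$. Since $\varphi\ge1$, (3.2) gives $\liminf\mu_T[0,R]\ge1/C$. So there is a nonzero vague limit point $\bar\mu$. For nonnegative $g\in C_c$, the function $P_tg$ is continuous, and along the subsequence

$$\bar\mu(P_tg)\le\liminf\mu_T(P_tg)=\bar\mu(g).$$

The measures $\bar\mu P_t$ and $\bar\mu$ have the same finite mass, so they are equal. Normalizing $\bar\mu$ gives a stationary law.

*Necessity.* Suppose that (a), (b) and (c) all fail. Fix $A\ge1$ with $M^2(0)/A<M^1(0)$, and put $c(x)=A(1+x)^4$. Let $\xi>0$ be a random variable with $E\xi^2=1$, whose law will be chosen later.

Let $L_1$ be the generator that jumps by $c(x)\xi$ at rate $\lambda=M^2/c^2$, and moves with velocity $M^1-(M^2/c)E\xi$ between jumps. It has the prescribed moments, and its velocity at zero is positive.

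We construct a model that agrees with $L_1$ on $[0,R]$ and satisfies, with $\tau_R=\inf\{t:X_t\le R\}$,

$$U(y):=E_y\int_0^{\tau_R}\varphi(X_t)dt\ge\Lambda(y)\quad\text{for large }y.\tag{4.4}$$

Here $\Lambda(y)/y^2\to\infty$, and $\Lambda$ does not depend on the law of $\xi$.

*Case I: $\lim xM^1/\varphi\ge0$.* Use $L_1$ everywhere. All jumps are upward, and the velocity is at least $-\psi$, where $\psi=\gamma_++M^2/c$. Hence, along every path from $y>R$,

$$\int_0^{\tau_R}\varphi(X_t)dt\ge\int_R^y\frac{\varphi}{\psi}.$$

Since $x\psi/\varphi\to0$, (4.4) holds for every $R>0$ with $\Lambda(y)=\frac12\int_1^y\varphi/\psi$.

*Case II: $\lim xM^1/\varphi<0$.* Now $\gamma>0$ eventually. The failure of (a) gives $\gamma/\varphi\to0$. The failure of (b) gives

$$\lim\,(w-x\gamma)/\varphi\ge0,\tag{4.5}$$

and hence $w>0$ eventually. We claim that there is a $C^1$ function $\tilde w$, with $0<\tilde w\le w$ eventually, such that

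$$\tilde S=\exp\int^x\frac{\gamma}{\tilde w},\qquad \tilde H(x)=\tilde S(x)\int_x^\infty\frac{\varphi}{\tilde w\tilde S}\qquad\text{satisfy}\qquad\frac{\tilde H(x)}x\to\infty.$$

We allow $\tilde H\equiv\infty$.

If $S$ is bounded, put $\Gamma=\varphi/\gamma$, which eventually increases to infinity, and take $\tilde w=\gamma\Gamma/\Gamma'$. Then $\gamma/w$ is integrable at infinity and $\gamma/\tilde w$ is not. Since $w-\tilde w$ has eventually constant sign, $\tilde w\le w$. We may take $\tilde S=\Gamma$, so that $\varphi/(\tilde w\tilde S)=\Gamma'/\Gamma$ and $\tilde H\equiv\infty$.

If $S\to\infty$, take $\tilde w=w$. There is nothing to prove unless $I(x)=\int_x^\infty\varphi m_*$ is finite. Then $k=H/x$ has a limit in $(0,\infty]$, because (c) fails. If this limit were finite, (4.3) and (4.5) would give

$$xwk'=-\varphi-(w-x\gamma)k\le-\varphi/2$$

for large $x$. Since $I'/I=-\varphi/(xwk)$, we would have $k'/k\le I'/(2I)$. Then $k=O(\sqrt I)\to0$, a contradiction. This proves the claim.

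Choose $R\ge1$ beyond which $\gamma>0$, $0<\tilde w\le w$ and $\tilde w$ is $C^1$. Put $j=x^2w/\tilde w$. On $[R,\infty)$, let $L_2$ have velocity $\tilde w/x$ and the jumps

$$x\to x+j\ \text{ at rate }\ \frac{w-\tilde w}{j(x+j)},\qquad x\to0\ \text{ at rate }\ \frac{\tilde w+x\gamma}{x^2}+\frac{w-\tilde w}{x(x+j)}.$$

Its infinitesimal moments are $-\gamma=M^1$ and $w+x\gamma=M^2$. Our model has generator $(1-\chi)L_1+\chi L_2$, where $\chi(x)=\min\{1,(x-R)_+\}$.

Above $R+1$, the total jump rate per unit of distance travelled is

$$\frac1x+\frac\gamma{\tilde w}+\frac{w-\tilde w}{j\tilde w}\le\frac1x+\frac\gamma{\tilde w}+\frac1{x^2}.$$

So from $y\ge R+1$ the process reaches $x>y$ without jumping with probability at least $e^{-1}y\tilde S(y)/(x\tilde S(x))$. Integrating this against $\varphi(x)\,x\,dx/\tilde w(x)$ gives (4.4) with $\Lambda(y)=e^{-1}y\tilde H(y)$. If $\tilde H\equiv\infty$, take $\Lambda(y)=y^3$.

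*The models are Feller.* In both cases the velocity is locally Lipschitz with linear growth, and the jump kernel is finite and weakly continuous. The first bound in (4.1) holds for the process stopped on leaving $[0,n]$, uniformly in $n$. So there is no explosion, and the process belongs to $\mathcal M$.

For continuous $0\le g\le1$, induction on $n$ shows that $E_x[g(X_t);\ n\text{ jumps by time }t]$ is continuous in $x$. Thus $P_tg$ and $P_t(1-g)$ are lower semicontinuous. They sum to one, so both are continuous.

*Choice of $\xi$.* Put $\omega(t)=\inf_{y\ge t}\Lambda(y)/y^2$ for large $t$, and $\omega=0$ otherwise. Since $\omega(t)\to\infty$, we can choose $\xi$ with $E\xi^2=1$ and $E[\xi^2\omega(\xi)]=\infty$. As $x+c(x)\xi\ge\xi$, (4.4) gives

$$E\,U(x+c(x)\xi)=\infty\quad\text{for every }x.\tag{4.6}$$

Let $\pi$ be a stationary law of the model. In Case I, $\pi$ is not concentrated at zero, so we can choose $R$ with $\pi(0,R)>0$. In Case II, the process reaches zero with positive probability from every point and then enters $(0,R)$, so again $\pi(0,R)>0$.

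Define $U_T$ like $U$, with $\tau_R\wedge T$ in place of $\tau_R$. The excursions above $R$ that begin with a jump from $(0,R)$ are disjoint. Sum over those beginning before time $T$, keeping at most $T$ units of time from each. The compensation formula and the strong Markov property give

$$T\int_{(0,R)}\lambda(x)\,E\,U_T(x+c(x)\xi)\,\pi(dx)\le E_\pi\int_0^{2T}\varphi(X_t)dt=2T\int\varphi\,d\pi.$$

Divide by $T$ and let $T\to\infty$. By (4.6), $\int\varphi\,d\pi=\infty$. ∎

### 4.2. Proof of Theorem 2

*Upper bound.* Let $\delta=T/n$, $g_n=g$ and $g_i(y)=e^{-\eta\delta y}Q_\delta g_{i+1}(y)$. By Lemma 3, every $g_i$ lies in $\mathcal C$. Since $X^*$ is almost surely continuous at time $T$, Lemma 2 gives

$$g_0(x)\to E\Psi(X^*)\qquad(n\to\infty).\tag{4.7}$$

Fix $0<\varepsilon<1$ and put $Y_t=X_t+\varepsilon e^{Kt}$. The drift of $Y$ is at least $M^1(Y_t)$, and $M^2(X_t)\le M^2(Y_t)$. Write $\bar y=Y_t+\delta M^1(Y_t)$, so that $\bar y\ge\varepsilon/2$. By (4.1) and Remark 2, for $t\le T$,

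$$\begin{aligned}E[Y_{t+\delta}-\bar y\mid\mathcal F_t]&\ge-C\delta^{3/2}(1+X_t),\\ E[(Y_{t+\delta}-\bar y)^2\mid\mathcal F_t]&\le\delta M^2(\bar y)+C\delta^{3/2}(1+X_t^2).\end{aligned}\tag{4.8}$$

For $f\in\mathcal C$, the function

$$h(y)=\frac{f(y)-f(0)}y=\int_0^1f'(uy)du$$

is concave and nondecreasing. With $z=z(\bar y)\ge\bar y$, the quadratic

$$G(y)=f(0)+y\{h(z)+h'(z)(y-z)\}$$

therefore lies above $f$ on $[0,\infty)$, and agrees with it at $0$ and $z$. Hence

$$Q_\delta f(Y_t)=J_\delta G(\bar y)=G(\bar y)+h'(z)\delta M^2(\bar y).$$

Since $-1/z\le h(z)\le0$ and $h(z)+zh'(z)=f'(z)\le0$, we have

$$0\le h'(z)\le z^{-2},\qquad -2/z\le G'(0)\le G'(\bar y)\le G'(z)\le0.$$

Expand $G$ around $\bar y$ and use (4.8). Uniformly in $f\in\mathcal C$,

$$E[f(Y_{t+\delta})\mid\mathcal F_t]\le Q_\delta f(Y_t)+C_\varepsilon\delta^{3/2}(1+X_t^2).$$

Apply this with $f=g_{i+1}$ and $t=i\delta$, multiply by $\exp\{-\eta\delta\sum_{l\le i}Y_{l\delta}\}$, and sum over $i$. As $g_0$ is nonincreasing, we obtain

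$$E\Big[g(Y_T)\exp\Big\{-\eta\delta\sum_{i<n}Y_{i\delta}\Big\}\Big]\le g_0(x)+C_\varepsilon\delta^{1/2}(1+x^2).$$

Let $n\to\infty$, using (4.7), and then let $\varepsilon\to0$. This proves the upper bound, which is attained because $X^*\in\mathcal M$.

*Lower bound.* Let $\Phi_t$ be the flow of $M^1$. It is nondecreasing and concave in the starting point, being a limit of iterated Euler maps with these properties. By Jensen's inequality, $a(s)=E[X_{t+s}\mid\mathcal F_t]$ satisfies $a'\le M^1(a)$, so $a(\delta)\le\Phi_\delta(X_t)$. Hence

$$E[f(X_{t+\delta})\mid\mathcal F_t]\ge f(\Phi_\delta(X_t))$$

for every nonnegative, nonincreasing, convex $f$. The map $f\mapsto e^{-\eta\delta y}f(\Phi_\delta(y))$ preserves these three properties. Iterating and letting $\delta\to0$ gives the lower bound.

For sharpness, use the generator $L_1$ of Section 4.1 with $\xi=1$, and let $A\to\infty$. The jump rate tends to zero and the velocity tends to $M^1$, both uniformly. So $E\Psi(X)\to\Psi(X^\circ)$.

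*Stationary laws.* The proof of the upper bound holds conditionally on $X_0$. With $\eta=0$ it gives $\int g\,d\pi\le\int E_xg(X_T^*)\,\pi(dx)$. Letting $T\to\infty$ and using Lemma 2 proves (3.4). ∎

### 4.3. Proof of Theorem 3

For small $\delta$ the chain $Q_\delta$ stays in $[0,1]$. Also $r$ is nonincreasing on $(0,1]$, $xr(x)$ is bounded, $(M^1)'=-\kappa$, and

$$b(x):=w(x)/x=\kappa\theta+\nu-(\kappa+\nu)x$$

is affine. So the proof of Lemma 2 applies on $[0,1]$, with $x^*=(\kappa\theta+\nu)/(\kappa+\nu)$. If $a_1,a_2$ are the beta parameters in the theorem, then

$$\frac{M^1(x)}{w(x)}=\frac{a_1}x-\frac{a_2}{x^*-x}.$$

Thus $m_*\propto x^{a_1-1}(x^*-x)^{a_2-1}$, and $\pi_*$ is the law of $Z_\theta$.

Let $g$ be a polynomial with $g'''\le0$ on $[0,1]$. For $n\ge1$, $L_*x^n$ is a polynomial of degree $n$, with leading coefficient $-n\kappa-(n-1)\nu$. So there are a polynomial $V=xh$ and a constant $c_0$ with $L_*V=c_0-g$. Integrating against $\pi_*$ gives $c_0=Eg(Z_\theta)$.

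We have $L_*V=bV'+\nu V-\nu\int_0^1V'(tx)dt$. Differentiating three times, with $\psi=V'''$, gives

$$b(x)\psi'(x)-(3\kappa+2\nu)\psi(x)-\nu\int_0^1t^3\psi'(tx)dt=-g'''(x)\ge0.\tag{4.9}$$

Suppose that $\psi$ has a positive maximum over $[0,1]$ at $x_0$. If $x_0>0$, then $b(x_0)\psi'(x_0)\le0$, because either $\psi'(x_0)=0$, or $x_0=1$ and $b(1)<0\le\psi'(1)$. Moreover,

$$\int_0^1t^3\psi'(tx_0)dt=\frac3{x_0}\int_0^1t^2\{\psi(x_0)-\psi(tx_0)\}dt\ge0.$$

If $x_0=0$, the two derivative terms in (4.9) sum to $(\kappa\theta+3\nu/4)\psi'(0)\le0$. In both cases the left side of (4.9) is negative, a contradiction.

Hence $V'''\le0$, and $h(x)=\int_0^1V'(tx)dt$ is concave. On $[0,1]$ the local martingale in Lemma 1 is a martingale. For a stationary law $\pi$, that lemma and (2.3) give

$$0\le\int L_*V\,d\pi=Eg(Z_\theta)-\int g\,d\pi.$$

A general $g$ with concave derivative is the uniform limit of its Bernstein polynomials, whose third derivatives are nonpositive. This proves the upper bound. The lower bound and its attainment follow on replacing $X$ by $1-X$, $\theta$ by $1-\theta$, and $g(x)$ by $-g(1-x)$. ∎

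### 4.4. Proofs of the corollaries

For Corollary 1, take $\varphi=(1+x)^q$. Condition (a) says that $p\le1$. Condition (b) says that $\alpha>1/2$ and $p\le2$. Condition (c) requires $\alpha<1$, and then

$$w=(1-\alpha)x^\beta,\qquad S\propto x^{\alpha/(1-\alpha)},\qquad \varphi m_*\asymp x^{p-2-\alpha/(1-\alpha)}.$$

So $H$ is finite exactly when $p(1-\alpha)<1$, in which case $H\asymp x^{p-1}$. Thus (c) says that $\alpha<1$, $p(1-\alpha)<1$ and $p<2$. The union of the three conditions is the stated one. ∎

For Corollary 2, we have $w=\kappa x(x^*-x)$. With $a=\theta/x^*$, (2.1) gives $m_*\propto x^{a-1}(x^*-x)^{-a}$. By Theorem 1(b) with $\varphi=1+x^2$, every stationary law has a finite second moment. Therefore

$$\int M^1d\pi=0,\qquad\int(2xM^1+M^2)d\pi=0,$$

which gives the mean and variance.

Since $(x-u)_+^2=(x-u)^2-(u-x)_+^2$, (3.4) implies (3.5). Integrating (3.5) over $u\ge0$ gives $\int x^3d\pi\ge EZ^3$, so $Z$ has the least skewness. That skewness is $\frac{2\sqrt2}3(1-2a)/\sqrt{a(1-a)}$. Since $(1-a)/a=2v^2$, it equals $4v/3-2/(3v)$. ∎
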